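# Variational Bayes for variable selection can be corrected to arbitrary accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact Bayesian variable selection requires a sum over $2^p$ models. We show that, for the Bernoulli-Gaussian linear model, this sum can be computed deterministically in polynomial time by adding explicit corrections to a mean field lower bound. The log marginal likelihood and all inclusion probabilities are obtained with error $n^{-a}$, for any prescribed $a$. The result holds for every design with bounded condition number and $p\le n^{1-\alpha}$, for any $\alpha>0$. The true coefficients need not be sparse, separated from zero, or drawn from the prior. We also show that the uncorrected approximation fails completely once $p$ exceeds $\sqrt n$ in order, and that the problem is NP-hard if nothing is assumed about the small coefficients.

**Keywords and phrases:** Mean field variational Bayes, Bernoulli-Gaussian model, marginal likelihood, cluster expansion.

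## 1. Introduction

Predictors in a regression may be chosen by an information criterion [23], by a penalty [24], or by placing a prior on the set of models [7]. The Bayesian approach also reports how uncertain the choice is. Its price is a normalizing sum over $2^p$ models. This sum is tractable when the Gram matrix is block diagonal with small blocks [19], and is otherwise usually attacked by Markov chain Monte Carlo.

Guarantees for Monte Carlo methods are of two kinds. The rapid mixing results of [25, 26] assume conditions under which the posterior concentrates on a single model. Results that allow lasting model uncertainty require nearly uncorrelated predictors. The sampler of [15] needs $X^TX$ to have a narrow spectrum. Those of [11, 12] need a nearly orthogonal random design and sparse coefficients drawn from the prior.

Variational Bayes (VB) is the main deterministic alternative [2, 18]. Its theory covers selection consistency [8], contraction rates [21], and approximation of the log marginal likelihood to within $o(p)$ [16]. Richer variational families continue to be proposed [13, 14]. None of this work gives a polynomial time method with vanishing error in the posterior probabilities when predictors are correlated and many models remain plausible.

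Our starting point is the paper of Ormerod, You and Müller [18]. They set aside the most faithful of three factorizations because it involves the sum over all models. For a cheaper one they prove consistency with $p$ fixed. They regard limited accuracy as inherent in VB, identify $n>p$ with enumeration infeasible as the setting of greatest interest, and ask for theory with $p$ diverging. We show that, over nearly all of that setting, a deterministic method can be as accurate as desired. Our contributions are the following.

(i) We prove that finitely many orders of correction to their lower bound give the marginal likelihood and all inclusion probabilities to any inverse polynomial accuracy, for $p\le n^{1-\alpha}$.

(ii) We prove that corrections are needed. If $p/\sqrt n\to\infty$, their variational family is asymptotically at total variation distance one from the posterior, and no polynomial list of models holds appreciable posterior mass.

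(iii) We prove that (i) needs some assumption on the small coefficients, unless NP $\subseteq$ BPP.

To our knowledge no polynomial time method, even a randomized one, was previously known under the assumptions of (i).

The corrections take the classical form of a linked cluster expansion [9, 22]. Related corrections to approximate posteriors appear in [17]. Our contribution is the error bound, whose proof borrows several ideas. Clearly significant variables are removed first, as in [11]. We then use random bonds in the manner of [3], a Peierls argument, and the convergence criterion of [10]. Rare regions where the expansion fails are summed exactly, as is done for disordered spin systems in [6].

Section 2 gives the model and the algorithm. Section 3 states the main results, and Section 4 concludes. The algorithm is derived in Appendix A and the results are proved in Appendix B.

## 2. Bayesian linear model selection

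The model of [18] is
$$
y\mid\beta,\gamma,\sigma^2\sim N(X\Gamma\beta,\sigma^2I),\quad \beta_j\sim N(0,\sigma_\beta^2),\quad \gamma_j\sim\text{Bernoulli}(\rho),\quad \sigma^2\sim\text{Inverse-Gamma}(a_\sigma,b_\sigma),\tag{1}
$$
where $X$ is $n\times p$, $\Gamma=\mathrm{diag}(\gamma)$, and the priors are independent. All hyperparameters are fixed, with $0<\rho<1$. We identify $\gamma$ with its support and write $L=\log n$. With $\phi$ denoting a Gaussian density, each model has the explicit weight
$$
p(y,\gamma\mid\sigma^2)=\rho^{|\gamma|}(1-\rho)^{p-|\gamma|}\,\phi\big(y;0,\sigma^2I+\sigma_\beta^2X_\gamma X_\gamma^T\big).\tag{2}
$$

The factorizations compared in [18] are

- (A) $q(\beta,\gamma)\,q(\sigma^2)$;
- (B) $q(\sigma^2)\prod_jq(\beta_j,\gamma_j)$; and
- (C) $q(\beta)\,q(\sigma^2)\prod_jq(\gamma_j)$.

Choice (A) requires the sum of (2) over all $\gamma$. Choice (B) ignores correlation between coefficients. Choice (C) is the one adopted there. We start from (C) and recover the sum required by (A).

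Fix $\sigma^2$ and a base model $S$. For $V,A\subseteq S^c$ define
$$
Z(V)=\sum_{T\subseteq V}p(y,S\cup T\mid\sigma^2),\qquad \Phi(A)=\sum_{V\subseteq A}(-1)^{|A\setminus V|}\log Z(V).
$$
The approximation of order $D$ to $\log Z(V)$ is
$$
\mathcal L_D(V)=\sum_{A\subseteq V,\ |A|\le D}\Phi(A).\tag{3}
$$
The term $\Phi(\emptyset)$ is the lower bound for choice (C) with the indicators set to $S$. If $\Omega_T$ denotes the posterior odds of $S\cup T$ against $S$, the next terms are
$$
\Phi(\{j\})=\log(1+\Omega_j),\qquad \Phi(\{i,j\})=\log\frac{1+\Omega_i+\Omega_j+\Omega_{ij}}{(1+\Omega_i)(1+\Omega_j)}.
$$

As in the theory of [18], we obtain the base model from a fit of the full model.

**Algorithm 1** *(corrected VB with constants $a,b,D$).*

1. Compute $\hat\beta=(X^TX)^{-1}X^Ty$ and $\hat\sigma^2=\|y-X\hat\beta\|^2/n$. Set $S=\{j:|\hat\beta_j|>b\hat\sigma\sqrt{L/n}\}$.
2. Let $\mathcal G$ be the set of positive multiples of $\Delta=n^{-a-4}$ within $1/L$ of $\hat\sigma^2$.
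3. For each $\sigma^2\in\mathcal G$ compute $\Phi(A)$ for all $A\subseteq S^c$ with $|A|\le D$.
4. With $\hat Z(V)=\Delta\sum_{\sigma^2\in\mathcal G}p(\sigma^2)\exp\{\mathcal L_D(V)\}$, return
$$
\hat p(y)=\hat Z(S^c),\qquad \hat\pi_j=\begin{cases}1,&j\in S,\\ 1-\hat Z(S^c\setminus\{j\})/\hat Z(S^c),&j\notin S.\end{cases}
$$

The algorithm is deterministic. For fixed $a$ and $D$ its cost is polynomial in $n$.

## 3. Theory

Fix $\alpha\in(0,1)$ and $\kappa\ge1$. We make the following assumptions about the data.

- **(A1)** $y=X\beta_0+\varepsilon$. The errors are independent with a fixed common law, variance $\sigma_0^2>0$, and $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma_0^2t^2/2}$ for all $t$.
- **(A2)** $X$ is nonrandom, $p\le n^{1-\alpha}$, and the eigenvalues of $X^TX/n$ lie in $[1/\kappa,\kappa]$.
- **(A3)** The $\beta_{0j}$ are independent of each other and of $\varepsilon$, have uniformly bounded second moments, and satisfy
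$$
\mathbb P\big(0<|\beta_{0j}|\le L/\sqrt n\big)\le n^{-1/2}L^2\,\mathbb P(\beta_{0j}=0).
$$

Assumption (A1) covers Gaussian, uniform and Rademacher errors. In (A2) the constant $\kappa$ and the pattern of correlations are arbitrary. Assumption (A3) covers every nonrandom $\beta_0$ with bounded entries whose nonzero entries exceed $L/\sqrt n$ in size. It also covers independent draws from any fixed mixture of an atom at zero and a bounded density with finite variance. That mixture need not be the prior.

**Main Result 1** (Proof in Appendix B.1). *Assume (A1)–(A3). For every $a>0$ there are constants $b$ and $D$, depending only on $a,\alpha,\kappa$, such that with probability tending to one Algorithm 1 satisfies*
$$
|\log\hat p(y)-\log p(y)|\le n^{-a}\qquad\text{and}\qquad\max_{1\le j\le p}\big|\hat\pi_j-\mathbb P(\gamma_j=1\mid y)\big|\le n^{-a}.
$$
*Here $p(y)$ and $\mathbb P(\cdot\mid y)$ are the exact marginal likelihood and posterior of model (1).*

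**Remark:** The joint density is explicit, so dividing it by $\hat p(y)$ gives the posterior density at every point with relative error $O(n^{-a})$. The same is true of the probability of every model.

The next result shows that this accuracy is attained in a regime where the posterior is far from simple.

**Main Result 2** (Proof in Appendix B.2). *Assume (A2) and $p/\sqrt n\to\infty$, and let the data be generated from (1). Then, in probability:*

*(a) any data dependent collection of $\exp\{o(p/\sqrt n)\}$ models has posterior mass tending to zero;*

*(b) any data dependent density $q$ under which $\beta$ and $\gamma$ are independent has total variation distance from the posterior tending to one. This applies in particular to choice (C).*

**Remark:** The threshold is sharp up to a logarithm. If $p=o(\sqrt{n/L})$, then with probability tending to one no nonzero coefficient is smaller than $2b\sigma\sqrt{L/n}$. In that case $S$ is the true model, and so its posterior probability tends to one.

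Assumption (A3) permits many small coefficients, but prevents them from being positioned adversarially relative to the design. A restriction of this kind is unavoidable.

**Main Result 3** (Proof in Appendix B.3). *Fix $\alpha\in(0,1)$, let $\kappa=1.2$, and let the errors be standard Gaussian. Suppose that a polynomial time algorithm, possibly randomized, approximates $\log p(y)$ to within $p$ with probability at least $3/4$. Suppose it does so for all large $n$, all designs satisfying (A2), and all nonrandom $\beta_0$ with $\|\beta_0\|_\infty\le1$. Then NP $\subseteq$ BPP.*

## 4. Conclusion

The mean field approximation of [18] cannot describe the posterior beyond $p\approx\sqrt n$. A fixed number of correction orders extends deterministic inference to $p=n^{1-\alpha}$, with any inverse polynomial accuracy. In this range the posterior is spread over superpolynomially many models.

The result concerns computational complexity. The order $D$ supplied by the proof is very large, and we make no claim about numerical performance at low orders. Our error assumption is also stronger than the finite variance assumed in [18]. Extending the expansion to $p$ proportional to $n$, to $p>n$, and to heavy tailed errors remains open.

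## Appendix A: Derivation of Algorithm 1

Fix $\sigma^2$. Among densities $q(\beta,\gamma)$ supported on the models $S\subseteq\gamma\subseteq S\cup V$, the variational lower bound is maximized by the posterior conditioned on those models. Its maximum is $\log Z(V)$.

For $V=\emptyset$ the maximizer is $p(\beta\mid y,S,\sigma^2)$ times a point mass, which has the form (C). Thus $\log Z(V)$ is the bound obtained by releasing the indicators in $V$ and keeping them in one factor with $\beta$.

Inclusion–exclusion gives $\log Z(V)=\sum_{A\subseteq V}\Phi(A)$, and (3) truncates this identity. The truncated sum need not be a lower bound. It requires $O(p^D)$ evaluations of (2). Step 4 integrates over $\sigma^2$ by a Riemann sum.

## Appendix B: Proofs

We use three standard results.

**Lemma 1** ([20]). *Give each edge $e$ of a finite complete graph a weight $f_e\in[-1,0]$. The absolute value of the sum of $\prod_ef_e$ over connected spanning subgraphs is at most the sum of $\prod_e|f_e|$ over spanning trees.*

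**Lemma 2** ([10]; [5, Theorem 5.4]). *Consider finitely many nonempty finite sets $P$, called polymers, with a symmetric reflexive incompatibility relation $\not\sim$ and real weights $|z(P)|\le\bar z(P)$. Let $\Xi$ be the sum of $\prod z(P)$ over pairwise compatible families. If $\sum_{P'\not\sim P}\bar z(P')e^{|P'|}\le|P|$ for every $P$, then $\Xi>0$ and*
$$
\log\Xi=\sum_{k\ge1}\sum_{P_1,\dots,P_k}\varphi(P_1,\dots,P_k)\prod_iz(P_i).
$$
*The coefficients $\varphi$ do not depend on the weights, and $\sum_k\sum_{P_1,\dots,P_k}|\varphi|\prod_i\bar z(P_i)\le\sum_P\bar z(P)e^{|P|}$.*

**Lemma 3** ([4]). *For all $r_0$ and $s$, every sufficiently large family of distinct sets of size at most $r_0$ contains $s$ sets whose pairwise intersections all equal one set.*

We also use two counting facts. A graph of maximum degree $d$ has at most $(ed)^{k-1}$ connected sets of size $k$ containing a given vertex. There are at most $4^k$ rooted plane trees with $k$ vertices.

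### B.1. Proof of Main Result 1

By rescaling we take $\sigma_0=1$. This changes the widths in (A3) and Algorithm 1 by harmless constant factors. We may assume that $a\ge1$ and that $n$ is large. Let $\mathcal E_0$ be the event
$$
\|\beta_0\|^2\le pL,\qquad\|\hat\beta-\beta_0\|\le1,\qquad|\hat\sigma^2-1|\le1/L.
$$
Its probability tends to one by the Markov and Chebyshev inequalities. Most of the work concerns a fixed variance.

**Result 1.** *There are $b$ and $D$, depending only on $a,\alpha,\kappa$, with the following property, uniformly over nonrandom $\sigma^2$ with $|\sigma^2-1|\le2/L$. On $\mathcal E_0$, apart from an event of probability $O(n^{-a})$,*
$$
|Z(S^c)-p(y\mid\sigma^2)|+\max_{V\subseteq S^c}\big|e^{\mathcal L_D(V)}-Z(V)\big|=O(n^{-a})\,p(y\mid\sigma^2).
$$

The proof first integrates out the large coefficients. It then shows that the remaining selected variables form only small clusters (Result 3). Variables that are not unlikely to be selected are rare and can be collected into bounded blocks (Result 4). An expansion around these blocks converges (Results 5 and 6).

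Constants are chosen in the order $C_0,C_*,t_0,b,C_1,r_0,m,\omega,D,r$. Through Result 4, the letter $C$ denotes constants independent of $b,\omega,D,r$. Afterwards it may depend on all of them.

**Integrating out the large coefficients.** Put $\theta=\sqrt n\,\Gamma\beta$, $\theta^*=\sqrt n\beta_0$ and $u=\theta-\theta^*$. Up to a factor free of $\gamma$, the weight (2) equals
$$
\nu^{|\gamma|}\int_{\mathbb R^\gamma}\exp\big(g^Tu-\tfrac12u^TQu\big)\,d\theta,
$$
where
$$
\nu=\frac{\rho}{(1-\rho)\sqrt{2\pi n\sigma_\beta^2}},\qquad Q=\frac{X^TX}{n\sigma^2}+\frac{I}{n\sigma_\beta^2},\qquad g=\frac{X^T\varepsilon}{\sqrt n\,\sigma^2}-\frac{\theta^*}{n\sigma_\beta^2}.
$$
Define
$$
S_0=\{j:|\theta_j^*|>2b\sqrt L\},\qquad N=S_0^c,\qquad W=\{j\in N:\theta_j^*\ne0\}.
$$
We condition throughout on $S_0$ and $\theta^*_{S_0}$, with $\|\theta^*_{S_0}\|^2\le npL$. Then $\|\theta^*\|/n\to0$. By (A3), the elements of $N$ belong to $W$ independently, each with probability at most $n^{-1/2}L^2$.

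Using the subscript $0$ for $S_0$, set
$$
R=-Q_{00}^{-1}Q_{0N},\quad K=Q_{NN}+Q_{N0}R,\quad\zeta=Q_{00}^{-1}g_0,\quad\xi=g_N+R^Tg_0,\quad h=\xi+K\theta_N^*.
$$
The eigenvalues of $Q$ and $K$ lie in $[1/(2\kappa),2\kappa]$. Up to an additive constant the exponent above is
$$
\xi^Tu_N-\tfrac12u_N^TKu_N-\tfrac12(u_0-\zeta-Ru_N)^TQ_{00}(u_0-\zeta-Ru_N).\tag{4}
$$
For $v\in\mathbb R^N$, the vector $\tilde v=(Rv,v)$ satisfies $g^T\tilde v=\xi^Tv$ and $\tilde v^TQ\tilde v=v^TKv$. Hence (A1) gives
$$
\mathbb E\big(e^{\xi^Tv}\mid\beta_0\big)\le\exp\big\{v^TKv/(2\sigma^2)+C\|v\|\big\}.\tag{5}
$$

For $T\subseteq N$, the weight of the model $S_0\cup T$ is proportional to
$$
w(T)=\nu^{|T|}\int_{\mathbb R^T}e^{h^Tx-x^TKx/2}dx=\frac{(2\pi\nu^2)^{|T|/2}}{\sqrt{\det K_{TT}}}\,e^{\Psi(T)},\qquad\Psi(T)=\tfrac12h_T^TK_{TT}^{-1}h_T.\tag{6}
$$
Let $A'\subseteq A\subseteq N$, and let $\hat x$ be $K_{A'A'}^{-1}h_{A'}$ padded with zeros. The Schur complement formula gives
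$$
\frac{w(A)}{w(A')}\le(C\nu)^{|A\setminus A'|}e^{\Psi(A)-\Psi(A')},\qquad0\le\Psi(A)-\Psi(A')\le\kappa\|(h-K\hat x)_{A\setminus A'}\|^2.\tag{7}
$$

**The correlation graph.** Call the indices $1,\dots,p$ *sites*. Extend $\xi$ by zero to $S_0$ and put
$$
M=\begin{pmatrix}0&-R\\-R^T&K\end{pmatrix}.
$$
Then $\|M\|\le C$, so every row of $M$ has absolute sum at most $C\sqrt p$.

Let $\omega\le\alpha/100$ be a small constant and let $\tau=n^{-\omega^2}$. Distinct sites are *adjacent* if $|M_{ij}|>\tau$. Let $J$ be $M$ with its diagonal and its adjacent entries set to zero. Two sites are *near* if their distance in the adjacency graph is at most $1/\omega$. A set is *linked* if it is connected under nearness. The adjacency graph has degree at most $C/\tau^2$, so at most $n^{3\omega}$ sites are near any given site.

**Result 2.** *There is $C_0$, independent of $b$ and $\omega$, such that the following event $\mathcal E$ has probability $1-O(n^{-a})$.*

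*(a) All entries of $\xi$, $\zeta$ and $\sqrt n(\hat\beta-\beta_0)$ have size at most $C_0\sqrt L$.*

*(b) $\sum_{j\in W}|J_{ij}|\le\tau L^2$ for every $i$.*

*(c) Every linked set $A$ has $|A\cap W|\le C_0(1+\omega|A|)$ and $\|\xi_A\|^2\le C_0L(1+\omega|A|)$.*

**Proof of Result 2:** Part (a) is a union bound on sub-Gaussian tails.

In (b) the summands are independent, lie in $[0,\tau]$, and have total mean at most $CL^2\sqrt{p/n}\le\tau$. Chernoff's inequality bounds the failure probability by $pe^{2-L^2}$.

For (c), a fixed set of size $k$ has $\mathbb P(|A\cap W|>s)\le2^kn^{-s/3}$. By (5) and a net of the sphere, it also has $\mathbb P(\|\xi_A\|^2>s)\le C^ke^{-s/C}$. Sum over the at most $p(en^{3\omega})^k$ linked sets of size $k$, and then over $k$. $\square$

From now on we work on $\mathcal E_0\cap\mathcal E$, with $b\ge4C_0$ and $C_0\omega\le1/2$. Part (a) shows that $S=S_0\cup F$, where $F\subseteq W$ and $|\theta_j^*|>b\sqrt L/2$ on $F$. Dividing all model weights by a common factor, we may write
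$$
Z(V)=\sum_{F\subseteq T\subseteq F\cup V}w(T).
$$

**Result 3.** *There are $t_0$ and $b$ such that, for all small $\omega$, the following holds apart from a data event of probability $O(n^{-a})$. Draw $\theta$ from the posterior given $\sigma^2$, and let $T$ be the support of $\theta_N$. Join near pairs of $T$. Join every other pair independently with probability $1-e^{-L^3|K_{ij}|}$. Then, with probability $1-O(n^{-a})$, we have $\gamma\supseteq S$ and $\|\theta_N\|_\infty\le L$, and all components of $T$ have size at most $t_0$.*

**Proof of Result 3:**

*Step 1: omission of large coefficients.* Let $O\subseteq S_0$. By (4), setting $\theta_O=0$ rather than integrating it out multiplies the weight of $\theta_N$ by $\nu^{-|O|}$ times a Gaussian density. This multiplier is at most
$$
\prod_{i\in O}C\nu^{-1}\exp\big[-\{\theta_i^*+\zeta_i+(Ru_N)_i\}^2/C\big].
$$
Put $a'=2a+4$ and $\lambda=(a'+1)\sqrt L/b$, and take $b$ large enough that $\lambda\le\sqrt L$. The $i$th factor is always at most $n$. For large $b$ it is at most $n^{-a'}$ whenever $|(Ru_N)_i|\le b\sqrt L$. It is therefore bounded by $n^{-a'}\sum_\pm e^{\pm\lambda(Ru_N)_i}$.

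Let $\bar\pi$ be the probability measure on $u\in\mathbb R^p$ with density proportional to $\exp(\xi^Tu-u^TMu/2)$ with respect to the product of the base measures
$$
\delta_{-\theta_j^*}+\nu\,du_j\quad(j\in N),\qquad\delta_0+n^{-a'}(\delta_\lambda+\delta_{-\lambda})\quad(j\in S_0).
$$
Call a site *occupied* if it uses the second term of its base measure.

Before normalization, the part of $\bar\pi$ with no occupied site in $S_0$ is the posterior weight of $u_N$ on $\{\gamma\supseteq S_0\}$. The remaining mass bounds the posterior weight of $\{\gamma\not\supseteq S_0\}$. It thus suffices to prove the assertions under $\bar\pi$, together with the assertion that no site of $S_0$ is occupied. Let $T$ now denote all occupied sites.

*Step 2: the probability of one cluster.* Fix a root $o$. Call the maximal linked subsets of $T\cup W$ *pieces*. A piece is *active* if it meets $T$ or contains $o$. Put $\bar u_i=1+|u_i|$. Join sites in different active pieces by independent bonds, with probabilities
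$$
1-\exp(-L^3|M_{ij}|\bar u_i\bar u_j).
$$
When $o\in T\cup W$, its *cluster* is the union of the pieces connected to it. For $o\in T$, this cluster stochastically contains the component in the statement.

Fix a candidate cluster $A$ of size $k$ and its occupied subset $T_A$ of size $t$. There are at most $t+1$ pieces in $A$. Applying Result 2(c) to each of them gives
$$
k\le(2+2C_0)(t+1).\tag{8}
$$

Condition on $u$ outside $A$. For $A$ to be the cluster, no other site of $T\cup W$ can be near $A$. For $i\in A$, let $f_i$ be the sum of $|M_{ij}|\bar u_j$ over sites $j$ in active pieces outside $A$. Inactive pieces lie in $W$ and have $|u_j|\le2b\sqrt L$. Result 2(b) therefore gives
$$
\Big|\sum_{j\notin A}M_{ij}u_j\Big|\le f_i+1.
$$

To bound the conditional normalizing constant from below, restrict to $|u_j|\le1$ on $A\cap W$ and to $u_j=0$ on the rest of $A$. This gives the lower bound
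$$
\nu^{|A\cap W|}\exp\Big(-Ck\sqrt L-\sum_if_i\Big).
$$
The probability that no bond leaves $A$ is $\exp(-L^3\sum_i\bar u_if_i)$. It absorbs all terms involving $f_i$ in both numerator and denominator. The probability of the candidate $(A,T_A)$ is consequently at most
$$
\nu^{-|A\cap W|}e^{Ck\sqrt L}\int\exp\big(\xi_A^Tu_A-\tfrac12u_A^TM_{AA}u_A+\|u_A\|_1\big)\,\mathbb P_u(A\text{ is connected}).\tag{9}
$$
Integration is against the terms of the base measures specified by $T_A$. The same bound holds with $u_A$ restricted to any given set.

*Step 3: summing over clusters.* Suppose first that $\|u_A\|^2>C_*Lk$, with $C_*$ large. Result 2(a), the bound $\lambda\le\sqrt L$ and the lower bound on $K$ make the exponent in the integral at most $-\|u_A\|^2/C$, with $C$ independent of $C_*$. There are at most $(2p)^k$ candidates of size $k$. For $C_*$ large enough, this region contributes $O(n^{-2a})$ in total over all roots and candidates.

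Now suppose that $\|u_A\|^2\le C_*Lk$. Connectivity requires a spanning tree made of near pairs and at most $t$ bonds. If the tree has degrees $d_i$, then
$$
\prod_i\bar u_i^{d_i}\le\prod_id_i!\,e^{\bar u_i}\le n^{o(1)k}\prod_id_i!.
$$
Root the tree at $o$, and let $c_i$ count the children of $i$. Then $d_i!\le2^{c_i}c_i!$, and $\prod_ic_i!$ counts the plane orderings of the tree. Summing over plane trees, edge types and site labels gives
$$
\sum_{A,\ \text{trees}}\ \prod_id_i!\prod_{\text{bonds}}|M_{ij}|\le(16n^{3\omega})^k(C\sqrt p)^t.
$$

The remaining factors in (9) are bounded as follows.

- By (5), the mean over $\varepsilon$ of the exponential is at most $n^{(C/b+o(1))k}$. The term $C/b$ comes from $|u_0^TRu_N|\le C\lambda\sqrt k\,\|u_A\|$, with $u$ restricted to $A$.
- The region has base measure at most $\nu^t(CL)^k$.
- Averaging over the possible sets $A\cap W$ turns $\nu^{-|A\cap W|}$ into at most $(1+CL^2)^k$.
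- There are at most $2^k$ choices of $T_A$, and the bonds carry a factor of at most $L^{3k}$.

Combine these estimates with (8) and $\nu\sqrt p\le Cn^{-\alpha/2}$. For large $b$ and small $\omega$, the expected contribution for given $o$ and $t$ is at most
$$
n^{\alpha(t+1)/4}\,n^{-\alpha t/2}\le n^{1-\alpha t/4}.
$$
If $T_A$ meets $S_0$, there is an additional factor of at most $n^{1-a'}$.

Take $t_0=\lceil(8a+8)/\alpha\rceil$ and sum over roots. The expected probability of a cluster with $t>t_0$, with an occupied site in $S_0$, or with $\|u_A\|^2>C_*Lk$ is $O(n^{-2a})$. By Markov's inequality, that probability is at most $n^{-a}$ apart from a data event of probability $O(n^{-a})$.

In the absence of such clusters, (8) gives $\|u\|_\infty\le C\sqrt L$. Choosing $b>2C$ forces $F\subseteq T$ and $\|\theta_N\|_\infty\le3b\sqrt L\le L$. $\square$

The constant $b$ is now fixed. There is $C_1$, independent of $\omega$, such that every linked $A\subseteq N$ satisfies
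$$
\Psi(A)+\|h_A\|^2+L|A\cap W|\le C_1L(1+\omega|A|).\tag{10}
$$
To see this, apply Result 2(c) to $A$ together with its adjacent sites in $W$. At most $2C_0(1+\omega|A|)$ sites of $W$ lie in or adjacent to $A$. Their contribution to $K\theta_N^*$ is bounded using $\|K\|\le2\kappa$. The other sites of $W$ contribute $o(1)$ to each coordinate in $A$, by Result 2(b).

In particular $\|h\|_\infty=O(\sqrt L)$. It follows from (6) that disjoint, mutually nonadjacent sets of bounded total size satisfy
$$
w(T_1\cup\dots\cup T_s)=\{1+o(1)\}\prod_iw(T_i).\tag{11}
$$
Also, for $|T|$ bounded, at least half of the integral in (6) comes from a ball of radius $O(\sqrt L)$ about zero.

**Heavy sites.** Put $r_0=\lceil10C_1\rceil$. Call $j\in N$ *heavy* if $j\in W$, or if $j$ has a *witness*. A witness is a set $A\subseteq N$ of at most $r_0$ sites near $j$, with $j\in A$ and
$$
w(A)>n^{-1/4}w(A\setminus\{j\}).
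$$
Let $H$ be the set of heavy sites. The other sites of $N$ are *light*.

**Result 4.** *There is $m$, independent of $\omega$, such that for all small $\omega$ fewer than $m$ heavy sites are near any site of $N$.*

**Proof of Result 4:** Suppose that $m$ heavy sites are near $o$. Let $U$ consist of $o$, these sites, and one witness for each of them outside $W$. The set $U$ is linked, and $|U|\le1+mr_0\le1/\omega$ for small $\omega$. By (10), $\|h_U\|^2\le2C_1L$ and $|U\cap W|\le2C_1$.

There are thus at least $(m-2C_1)/r_0$ distinct witnesses. Given $s$, Lemma 3 shows that for large $m$ some $s$ of them, say $A_1,\dots,A_s$, have a common pairwise intersection $A'$. They witness distinct sites $j_1,\dots,j_s$, of which at most $r_0$ lie in $A'$. For each of the others, (7) gives
$$
\Psi(A_i)-\Psi(A')\ge\Psi(A_i)-\Psi(A_i\setminus\{j_i\})\ge L/5.
$$
The sets $A_i\setminus A'$ are disjoint. Using (7) again,
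$$
(s-r_0)L/5\le\kappa\|(h-K\hat x)_U\|^2\le C\|h_U\|^2\le2CC_1L.
$$
This fails for large $s$. The required $s$, and hence $m$, does not depend on $\omega$. $\square$

Fix $m\ge2$. Then fix $\omega$ small enough for the preceding results, with $1/\omega\ge10mr_0$. Define *blocks* to be the components of $H$ when sites at distance at most two are joined. By Result 4 each block has fewer than $m$ sites. A light site is adjacent to at most one block.

**A truncated sum.** Let $r\ge\max(t_0,m)$ be a constant, to be chosen last. Consider $x\in\mathbb R^N$ with support $T$ and $\|x\|_\infty\le L$. Partition $H\cup T$ into *groups* by joining adjacent sites and sites in the same block.

A group is either a single block, or consists of $\ell\ge1$ light sites and the blocks adjacent to them. It has at most $m\max(\ell,1)$ sites. Its occupied sites, meaning those in $T$, are connected by steps of distance at most $2m$. They are therefore linked, as are its light sites.

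Occupied sites $i,j$ in different groups are nonadjacent. For such a pair write
$$
e^{-K_{ij}x_ix_j}=e^{-L^2|K_{ij}|}(1+\phi_{ij}),\qquad0\le\phi_{ij}\le3L^2|K_{ij}|.\tag{12}
$$
Expand the product of the factors $1+\phi_{ij}$ in (6), and call the selected pairs *bonds*. Given $x$, bonds are independent with probabilities $\phi_{ij}/(1+\phi_{ij})\le1-e^{-2L^2|K_{ij}|}$. A *chain* is a maximal union of groups connected by bonds.

Let $\tilde Z(V)$ be the part of $Z(V)$ in which $\|x\|_\infty\le L$ and every chain has at most $r$ occupied sites. All discarded terms are nonnegative, and the occupied parts of chains are dominated by the components in Result 3. Hence
$$
0\le Z(V)-\tilde Z(V)\le p(y\mid\sigma^2)-\tilde Z(S^c)=O(n^{-a})\,p(y\mid\sigma^2).\tag{13}
$$

For a block $B$, let $Z_B(V)$ be the sum of the integrals (6), restricted to $\|x\|_\infty\le L$, over $F\cap B\subseteq T\subseteq(F\cup V)\cap B$. For a possible group $G$ define
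$$
\mu(G)=\max_V\frac{\sum_Tw(T)}{\prod_{B\subseteq G}Z_B(V)}.
$$
Here $T$ runs over the nonempty sets with $|T|\le r$ and $F\cap G\subseteq T\subseteq(F\cup V)\cap G$ that contain all light sites of $G$. Finally put
$$
\eta=\frac{\omega^2}{4m},\qquad\chi_j=\sum_{G\ni j}\mu(G)\,n^{\eta|G|}.
$$

**Result 5.** *Groups with $\ell\ge1$ light sites contribute at most $\frac12n^{-\ell/5}$ to $\chi_j$. A single block contributes at most $Cn^{\omega^2/4}$. Apart from an event of probability $O(n^{-a})$,*
$$
\max_{i\in N}\sum_{j\in N}|J_{ij}|\chi_j\le Cn^{-3\omega^2/4}.\tag{14}
$$

**Proof of Result 5:** Let $G$ have $\ell$ light sites, and consider a set $T$ in the definition of $\mu(G)$.

If $|T|\le r_0$, its sites are pairwise near. Removing the light sites one at a time gives $w(T)\le n^{-\ell/4}w(T\cap H)$.

If $|T|>r_0$, the right side of (10) is at most $L|T|/5$. Then (7) gives $w(T)\le n^{-|T|/4}w(T\cap W)$.

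In both cases the reduced set still contains $F\cap G$. By (11), its weight is at most $C\prod_BZ_B(V)$. Thus $\mu(G)\le Cn^{-\ell/4}$. At most $(en^{3\omega})^\ell$ groups with $\ell$ light sites contain $j$, which proves the first two assertions. Together with Result 4 they give
$$
\sum_{j\text{ near }o}\chi_j\le Cn^{\omega^2/4}\qquad(o\in N).\tag{15}
$$

We next show that $\chi_j$ is much smaller on average. Let $\mathcal B_j$ be the ball of radius $4m+1$ about $j$, and put
$$
Y_j=|W\cap\mathcal B_j|+1\{W\cap\mathcal B_j=\emptyset\}\sum_Tw(T).
$$
The sum is over nonempty sets of at most $2m$ sites of $N$ within distance $4m$ of $j$. A group containing $j$ with $\ell\le2$ has at most $2m$ sites, all within that distance. It satisfies $\mu(G)\le CY_j$, because $\mu(G)\le C$ always and $Z_B(V)\ge1$ for blocks disjoint from $W$. Therefore
$$
\chi_j\le n^{-3/5}+n^{7\omega}Y_j.
$$

Fix an integer $s$, and take sites $j_1,\dots,j_s$ no two of which are near. Their balls are disjoint and nonadjacent. Expand $\prod_lY_{j_l}$, and use (11) to combine the weights in each term into one $w(T)$.

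The set $T$ neither meets nor is adjacent to $W$, so $\|h_T-\xi_T\|_\infty\le1$. Restrict the integral (6) to radius $C\sqrt L$, at the cost of a factor two, and apply (5). This bounds the mean of $1_{\mathcal E}w(T)$ given $\beta_0$ by $\nu^{|T|}n^{o(1)}$. The counts $|W\cap\mathcal B_{j_l}|$ are independent. Each ball has at most $n^{3\omega}$ sites, so summing the terms gives
$$
\mathbb E\Big[1_{\mathcal E}\prod_lY_{j_l}\Big]\le n^{(-1/2+4\omega)s},\qquad\mathbb E\Big[1_{\mathcal E_0\cap\mathcal E}\prod_l\chi_{j_l}\Big]\le\big(2n^{-1/2+11\omega}\big)^s.
$$

Fix $i$. By (15), the sites near any one site contribute at most $c_n=C\tau n^{\omega^2/4}$ to $\sum_j|J_{ij}|\chi_j$. Suppose that this sum exceeds $(s+1)c_n$. Choosing sites successively shows that
$$
\sum_{j_1,\dots,j_s\text{ with no two near}}\ \prod_l|J_{ij_l}|\chi_{j_l}\ \ge\ c_n^s\ \ge\ \tau^s.
$$
By Markov's inequality this has probability at most
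$$
\big(C\sqrt p\,n^{-1/2+11\omega}/\tau\big)^s\le n^{-\alpha s/4}.
$$
Take $s\ge4(a+1)/\alpha$ and sum over $i$. $\square$

**Result 6.** *If (14) holds, then for every constant $D\ge m$ and every $V\subseteq S^c$,*
$$
|\log\tilde Z(V)-\tilde{\mathcal L}_D(V)|\le2p\,(3n^{-\eta/2})^D,
$$
*where $\tilde{\mathcal L}_D$ is (3) computed from $\tilde Z$.*

**Proof of Result 6:** For two distinct chains, write the product of the factors $e^{-L^2|K_{ij}|}$ between them in (12) as $1+f$. Then $f\in[-1,0]$ and $|f|\le L^2\sum|K_{ij}|$, summed over the occupied pairs between the chains. Expand the product of the factors $1+f$, and collect the chains into connected components.

Each component occupies a set $P$ of light sites and whole blocks, which includes every block adjacent to its light sites. Summing and integrating over the configuration on $P$ gives a factor that depends on $V$ only through $V\cap P$. The sets $P$ are disjoint, mutually nonadjacent, and cover $H$. There is no other constraint between them.

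A component consisting of one block has factor $Z_B(V)$. Dividing out these factors gives
$$
\tilde Z(V)=\Xi(V)\prod_BZ_B(V).
$$
Here $\Xi(V)$ is a sum as in Lemma 2. Its polymers are the sets $P$ other than single blocks, with weights $z_V(P)$. Two polymers are incompatible when they meet or are adjacent.

We bound $z_V(P)$ by a sum over trees. Apply Lemma 1 to the factors $f$. Within a chain, bound the sum over connecting sets of bonds by a sum over spanning trees of its groups. The extra bonds cost at most $(1+3L^2\tau)^{r^2}\le2$. The remaining factors $e^{-L^2|K_{ij}|}$ are at most one. In a nonzero term every group contains an occupied site. Consequently
$$
\max_V|z_V(P)|\le\prod_{G}2\mu(G)\sum_{\text{trees}}\ \prod_{\{G,G'\}\in\text{tree}}4L^2\sum_{i\in G,\,j\in G'}|J_{ij}|,\tag{16}
$$
where $G$ ranges over the groups of $P$ and the trees span those groups.

Put $\bar z(P)=n^{\eta|P|/2}\max_V|z_V(P)|$ and
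$$
\vartheta=4L^2\max_i\sum_j|J_{ij}|\chi_j\le CL^2n^{-3\omega^2/4}.
$$
In the bound (16) for $\bar z(P)e^{|P|}$, a group carries the weight
$$
2\mu(G)(en^{\eta/2})^{|G|}\le\mu(G)\,n^{\eta|G|}e^{-|G|}.
$$
Induction on depth shows that all trees hanging from a group $G$ have total weight at most $e^{\vartheta|G|}$. Indeed, one child together with its descendants contributes at most $\vartheta|G|$. Summing over unordered sets of children exponentiates this bound.

Now sum $\bar z(P)e^{|P|}$ over polymers containing a fixed site $i$ or a site adjacent to it. Root each tree at a group containing such a site. By Result 5, roots containing a light site contribute at most $n^{3\omega-1/5}$. There are fewer than $m$ possible roots that are single blocks, and each must have a child. They contribute at most
$$
Cn^{\omega^2/4}(e^{\vartheta m}-1)\le CL^2n^{-\omega^2/2}.
$$
The total is below one. Thus Lemma 2 applies, and $\sum_P\bar z(P)e^{|P|}\le p$.

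Collect the terms of that lemma according to $U=\bigcup_iP_i$. We obtain
$$
\log\tilde Z(V)=\sum_B\log Z_B(V)+\sum_U\psi_U(V\cap U),\qquad\sum_U\|\psi_U\|_\infty\,n^{\eta|U|/2}\le p.
$$

The map from $\log\tilde Z$ to $\tilde{\mathcal L}_D$ is linear. For a function of $V\cap U$, the inclusion–exclusion coefficient at $A$ vanishes unless $A\subseteq U$. The map therefore reproduces such a function when $|U|\le D$, and this covers every block term. For general $U$ it increases the supremum norm by a factor of at most $3^{|U|}$. The error is thus at most
$$
\sum_{|U|>D}2\cdot3^{|U|}\|\psi_U\|_\infty\le2p(3n^{-\eta/2})^D.\qquad\square
$$

**Proof of Result 1:** Take $D=\lceil2(a+2)/\eta\rceil$, which does not depend on $r$. The error in Result 6 is then $O(n^{-a})$. It remains to compare $\tilde{\mathcal L}_D$ with $\mathcal L_D$. Both involve only sets $V$ with $|V|\le D$.

For such a set let $F\subseteq T\subseteq F\cup V$. By Result 2, linked subsets of $T$ have size at most $k_1=2(D+C_0)$, and
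$$
\sum_{j\in T}|J_{ij}|\le\tau(L^2+D)\qquad\text{for every }i.
$$
Thus $K_{TT}$ is block diagonal with blocks of bounded size, up to a matrix whose absolute row sums are $o(1)$. A Neumann series shows that $K_{TT}^{-1}$ has bounded absolute row sums.

The Gaussian density in (6) therefore has mean of size $O(\sqrt L)$ in every coordinate, and bounded variances. The restriction $\|x\|_\infty\le L$ discards a fraction of at most $pe^{-L^2/C}$.

A chain with more than $r$ occupied sites contains a tree of $\lfloor r/k_1\rfloor$ bonds between groups. This has probability at most $p(C\tau L^4)^{\lfloor r/k_1\rfloor}$. We now choose $r$ so large that
$$
\tilde Z(V)/Z(V)=1-O(n^{-a-D})\qquad(|V|\le D).
$$
Formula (3) contains $O(p^D)$ logarithms, so $\mathcal L_D-\tilde{\mathcal L}_D=O(n^{-a})$ uniformly in $V$. Result 6 and (13) complete the proof. $\square$

**Proof of Main Result 1:** Write
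$$
p(y\mid\sigma^2)=(2\pi\sigma^2)^{-n/2}e^{-n\hat\sigma^2/(2\sigma^2)}\,I(\sigma^2),
$$
where $I(\sigma^2)\le1$ is the prior mean of $\exp\{-\|X(\Gamma\beta-\hat\beta)\|^2/(2\sigma^2)\}$. Restrict this mean to the full model and to $\|\beta-\hat\beta\|_\infty\le n^{-1/2}$. On $\mathcal E_0$ this gives $I(\sigma^2)\ge e^{-CpL}$ for $\sigma^2\ge1/2$.

The factor multiplying $I$ is maximized at $\hat\sigma^2$. It is within a constant factor of its maximum on an interval of length $n^{-1/2}$. It is at most $e^{-n/(CL^2)}$ times its maximum when $|\sigma^2-\hat\sigma^2|>1/(2L)$. Since $pL=o(n/L^2)$, these latter values have posterior probability smaller than any power of $1/n$.

On $|\sigma^2-\hat\sigma^2|\le2/L$, formula (2) shows that $\log\{p(\sigma^2)p(y,\gamma\mid\sigma^2)\}$ has derivative of size at most $C(n+\|y\|^2)\le n^3$, uniformly in $\gamma$. The Riemann sum over $\mathcal G$ therefore evaluates the weight of any set of models with error $O(n^{-a-1})p(y)$.

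On $\mathcal E_0$, the grid $\mathcal G$ lies in a nonrandom grid of $O(n^{a+4})$ points within $2/L$ of one. Apply Result 1 at each of these points, with $2a+5$ in place of $a$. With probability tending to one,
$$
\hat Z(V)/p(y)=\mathbb P(S\subseteq\gamma\subseteq S\cup V\mid y)+O(n^{-a-1})
$$
for all $V$, and $\mathbb P(\gamma\supseteq S\mid y)=1-O(n^{-a-1})$. Take $V=S^c$ and $V=S^c\setminus\{j\}$. $\square$

### B.2. Proof of Main Result 2

Under (1), the mean posterior probability of an event is the probability that the generating parameters lie in it. We bound the latter conditionally on $\sigma^2$ and then use dominated convergence. Constants may depend on $\sigma^2$.

Let $\tilde y=\theta+N(0,\sigma^2I/\kappa)$, where $\theta=\sqrt n\,\Gamma\beta$. By (A2), we can generate $y$ by adding independent Gaussian noise to $X\tilde y/\sqrt n$. Anything computed from $y$ is then independent of the parameters given $\tilde y$. The triples $(\beta_j,\gamma_j,\tilde y_j)$ are independent over $j$.

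For (a), both conditional densities of $\tilde y_j$ given $\gamma_j$ are at least $c/\sqrt n$ on $[-1,1]$. The Bayes error for one indicator is therefore at least $c'/\sqrt n$, and
$$
\mathbb E\max_\gamma\mathbb P(\gamma\mid\tilde y)\le e^{-c'p/\sqrt n}.
$$
Multiplying by the size of the collection proves (a).

For (b), take $S$ from Algorithm 1 with $b$ large, and put $U(\beta)=\{j:|\beta_j|\le n^{-1/2}\}$. For a small constant $c$ depending only on the hyperparameters, let $\mathcal A$ be the event
$$
|\gamma\setminus S|\le pL/\sqrt n,\qquad|U(\beta)\cap(\gamma\setminus S)|\ge cp/\sqrt n.
$$
The generating parameters satisfy $\mathcal A$ with probability tending to one. This follows from $\|\hat\beta-\Gamma\beta\|_\infty=O_{\mathbb P}(\sqrt{L/n})$ and binomial concentration. Hence $\mathbb P(\mathcal A\mid y)\to1$.

Comparing with the likelihood at $\gamma_j=0$ gives
$$
\mathbb P\{j\in U(\beta)\mid\tilde y\}\le Cn^{-1/2}e^{C|\tilde y_j|}.
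$$
With probability tending to one, every $j\in U(\beta)$ has $|\tilde y_j|\le C\sqrt L$. For such values the last bound is $n^{-1/2+o(1)}$. By Markov's inequality, a set of at most $pL/\sqrt n$ sites selected from $y$ contains $o_{\mathbb P}(p/\sqrt n)$ elements of $U(\beta)$. Thus the probability $\delta_n$ of $\mathcal A$ under $p(\beta\mid y)q(\gamma)$ tends to zero.

Put $\delta=\delta_n+1/n$ and $\mathcal D=\{\beta:q(\beta)\le\delta^{-1/2}p(\beta\mid y)\}$. Then
$$
\mathbb P(\mathcal D^c\mid y)\le\sqrt\delta,\qquad q(\mathcal A\cap\mathcal D)\le\sqrt\delta.
$$
The event $\mathcal A\cap\mathcal D$ has posterior probability tending to one and $q$-probability tending to zero. $\square$

### B.3. Proof of Main Result 3

There is $c>0$ for which it is NP-hard to approximate the independence number $\iota$ of a cubic graph within a factor $1+c$; see [1]. Given such a graph with $p$ vertices and adjacency matrix $\mathsf A$, put $n=\lceil p^{1/(1-\alpha)}\rceil$. Choose $X$ with
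$$
X^TX/n=\Sigma=I+\mathsf A/20.
$$
The eigenvalues of $\Sigma$ lie in $[0.85,1.15]$, so (A2) holds. Set every entry of $\beta_0$ to $\sqrt{1.05L/n}/1.15$ and simulate $y$. Polynomially many bits of precision suffice throughout.

Then $X^Ty/\sqrt n=\sqrt{1.05L}\,\mathbf 1+\xi$, where $\|\xi\|^2\le2p$ with probability tending to one. The event $\mathcal E_0$ also has probability tending to one. As in the proof of Main Result 1, we may therefore restrict the variance to $\mathcal I=\{\sigma^2:|\sigma^2-1|\le2/L\}$. Uniformly on $\mathcal I$ and over models $T$, Gaussian integration gives
$$
\log\frac{p(y,T\mid\sigma^2)}{p(y,\emptyset\mid\sigma^2)}=\frac L2\Big(1.05\,\mathbf 1^T\Sigma_{TT}^{-1}\mathbf 1-|T|\Big)+O(p\sqrt L).\tag{17}
$$

Let $e(T)$ count the edges within $T$. We have $\|\mathsf A_{TT}\mathbf 1\|^2\le6e(T)$ and
$$
\Sigma_{TT}^{-1}=I-\mathsf A_{TT}/20+\mathsf A_{TT}\Sigma_{TT}^{-1}\mathsf A_{TT}/400.
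$$
It follows that
$$
\mathbf 1^T\Sigma_{TT}^{-1}\mathbf 1\le|T|-\frac{e(T)}{10}+\frac{6e(T)}{340}\le|T|-\frac{e(T)}{20}.
$$
The bracket in (17) is thus at most $\{|T|-e(T)\}/20\le\iota/20$, with equality for a maximum independent set. Summing over the $2^p$ models yields
$$
\log p(y)-\log\int_{\mathcal I}p(y,\emptyset\mid\sigma^2)\,p(\sigma^2)\,d\sigma^2=\frac{L\iota}{40}+O(p\sqrt L).
$$
The integral is one dimensional and can be computed in polynomial time. The supposed algorithm therefore determines $\iota$ to within $O(p/\sqrt L)$. Since $\iota\ge p/4$, this is a $1+o(1)$ approximation, and NP $\subseteq$ BPP. $\square$
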